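\documentclass[11pt]{article}
\usepackage{amsmath,amsthm}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{{\sc Perturbing decomposable graphs:\\ a short proof using chordless paths}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The junction tree sampler of Green and Thomas depends on two propositions, which give sufficient conditions for a graph to stay decomposable when all edges between two complete sets are inserted or deleted. We derive both from one observation about chordless paths, without constructing a junction tree or dividing the moves into cases. The argument gives conditions that are necessary as well as sufficient. It also shows that a test made by the original algorithm has to be read into two cases of the original statement on deletion. A separate argument verifies the junction tree updates and their reversibility.

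\vspace{5mm}

\noindent {\small {\em Some key words:} chordal graph, chordless cycle, graphical model, junction tree, Markov chain Monte Carlo.}
\end{abstract}

\section{Decomposable graphs and junction trees}

\subsection{Introduction}

A Markov chain on decomposable graphs needs proposals that do not leave that class. Giudici and Green (1999) changed one edge at a time. Green and Thomas (2013) allowed all the edges between two complete sets $X$ and $Y$ to change together, and their Propositions 1 and 2 guarantee that decomposability survives. They prove this by building a junction tree for the new graph. There are four constructions in each direction, and each is checked according to where a given vertex lies.

This paper gives a shorter proof. A chordless path from $X$ to $Y$ becomes a chordless cycle when the two sets are connected, and in a decomposable graph that cycle must be a triangle. Each proposition follows from this in a few lines, as does an exact criterion for the corresponding perturbation. The approach extends arguments known for a single edge, of which the closest are those of Thomas (2023).

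The results are stated in Section 2.2 and proved in Appendix 1, which can be read straight after that section. The junction tree updates, which the proof no longer needs but the sampler does, are treated in Section 3. References to the wording and numbering of Green and Thomas (2013) are to its arXiv version.

\subsection{Preliminaries on decomposable graphs}

Graphs are finite, simple and undirected, with vertex set $V$. A set of pairwise adjacent vertices is complete, and a maximal complete set is a clique. A path or cycle is chordless if no edge joins two of its non-consecutive vertices, and its length is its number of edges. A hole is a chordless cycle of length at least four. A graph is decomposable, or chordal, if it has no hole; see Lauritzen (1996) for the equivalent definitions.

A tree whose nodes are subsets of $V$ has the junction property if the nodes containing any given vertex are connected in the tree. Equivalently, the intersection of two nodes lies in every node between them. A junction tree of $G$ is such a tree whose nodes are the cliques of $G$, and one exists precisely when $G$ is decomposable. The edges of the tree are called links, and linked nodes may be disjoint.

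We use the following familiar separation property.
\begin{itemize}
\item[(S)] If $C$ and $D$ are adjacent in a junction tree of $G$, then every path in $G$ from $C$ to $D$ meets $C\cap D$.
\end{itemize}
To see this, cut the link, and let $A$ and $B$ be the unions of the cliques on its two sides. Every edge lies within $A$ or within $B$, so the path meets $A\cap B$. By the junction property, $A\cap B=C\cap D$.

\section{Perturbations that maintain decomposability}

\subsection{Single-edge perturbations}

Frydenberg and Lauritzen (1989) and Giudici and Green (1999) characterised the permissible changes of one edge in terms of cliques. For a decomposable graph, their conditions have the following equivalent forms.
\begin{itemize}
\item[(C)] A missing edge $(x,y)$ may be inserted if and only if every chordless path from $x$ to $y$ has length two.
\item[(D)] An edge $(x,y)$ may be deleted if and only if the common neighbours of $x$ and $y$ form a complete set.
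\end{itemize}
For (C) see Berry {\it et al}.\ (2005), and for a version using separation see Deshpande {\it et al}.\ (2001) and Thomas (2023, Theorem 8). For (D) see Culbertson {\it et al}.\ (2017) and Thomas (2023, Theorem 5). Neither statement is assumed below; both are special cases of what we prove.

\subsection{Multiple-edge perturbations}

Throughout, $X$ and $Y$ are disjoint non-empty subsets of $V$, and $G^+$ is a graph in which $X\cup Y$ is complete. The graph $G^-$ is obtained from $G^+$ by deleting every edge between $X$ and $Y$. Thus connecting $X$ and $Y$ takes $G^-$ to $G^+$, and disconnecting them does the reverse. For $S$ disjoint from $X\cup Y$, we abbreviate unions to $XS$, $YS$ and $XYS$.

A \emph{crossing} is a chordless path in $G^-$ with one end in $X$, the other in $Y$, and no further vertex in $X\cup Y$. Its length is at least two. Let $W$ be the set of vertices outside $X\cup Y$ that have a neighbour in $X$ and a neighbour in $Y$. The two graphs agree on $W$.

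\begin{proposition}
Suppose that $G^-$ is decomposable. Then $G^+$ is decomposable if and only if every crossing has length two.

In particular, $G^+$ is decomposable if $X$ and $Y$ lie in adjacent cliques of some junction tree of $G^-$.
\end{proposition}

\begin{proposition}
Suppose that $G^+$ is decomposable. Then $G^-$ is decomposable if and only if $W$ is complete.

In particular, $G^-$ is decomposable if $G^+$ has a clique $XYS$ such that either
\begin{enumerate}
\item[(i)] no other clique meets both $X$ and $Y$; or
\item[(ii)] just one other clique meets $X$, and it contains $S$.
\end{enumerate}
\end{proposition}

Both proofs are given in Appendix 1.

\subsection{Relation to the conditions of Green and Thomas}

The last sentence of Proposition 1 is Proposition 1 of Green and Thomas (2013). Their Proposition 2 asserts that $G^-$ is decomposable when $G^+$ is decomposable, $XYS$ is its only clique containing $X\cup Y$, and one of four conditions holds:
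\begin{enumerate}
\item[(a)] neither $XS$ nor $YS$ lies in a second clique;
\item[(b)] just one other clique meets $X$, this clique contains $XS$, and $YS$ lies in no second clique;
\item[(c)] the same as (b), with $X$ and $Y$ exchanged;
\item[(d)] just two other cliques meet $X\cup Y$, one containing $XS$ and the other $YS$, and in some junction tree $XYS$ has no neighbours besides these.
\end{enumerate}
Their proof refers to the algorithm in their Section 3.2. Before it considers (a)--(d), that algorithm rejects the move if a neighbour of $XYS$ in the junction tree meets both $X$ and $Y$. By the junction property, passing this test is equivalent to our condition (i). So the test alone is sufficient, and all four cases follow at once.

The test is not written into their statement. Cases (b) and (c) hold without it, by (ii) and symmetry. Cases (a) and (d), if read without it, are false:
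\begin{itemize}
\item For (a), let $G^+$ have cliques $\{1,2,3,4\}$ and $\{2,3,5\}$, and take $X=\{1,2\}$, $Y=\{3\}$, $S=\{4\}$. Then $(2,4,3,5)$ is a hole of $G^-$.
\item For (d), let $G^+$ have cliques $\{1,2,3,5\}$, $\{1,2,3,4\}$ and $\{2,3,4,6\}$, linked in that order, and take $X=\{1,2\}$, $Y=\{3,4\}$, $S=\emptyset$. Then $(2,5,3,6)$ is a hole of $G^-$.
\end{itemize}
The algorithm rejects both moves, so the sampler is unaffected. Since our Proposition 2 is an equivalence, it covers every true instance of their statement on either reading.

\section{Moves on junction trees}

\subsection{The connect move}

The moves in this section are those of Green and Thomas (2013), each rewritten as two steps. We call $XS$ and $YS$ the \emph{halves} of $XYS$.

In a junction tree of $G^-$, choose adjacent cliques $C_X$ and $C_Y$, and put $S=C_X\cap C_Y$. Choose non-empty sets $X\subseteq C_X\setminus S$ and $Y\subseteq C_Y\setminus S$. By (S), no edge joins them.
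\begin{description}
\item[Insert.] Subdivide the chosen link to form the path $C_X,\,XS,\,YS,\,C_Y$, making no new node for a half that already equals $C_X$ or $C_Y$.
\item[Merge.] Contract the link between the halves to a single node $XYS$.
\end{description}
The four original cases record which halves have to be inserted.

\subsection{The disconnect move}

In a junction tree of $G^+$, choose a clique and partition it as $XYS$, with $X$ and $Y$ non-empty.
\begin{description}
\item[Split.] Replace $XYS$ by its two halves, linked to each other, and attach each former neighbour $D$ to a half containing $D\cap XYS$. Call a half redundant if it lies within one of its neighbours. Choose uniformly among the attachments in which every redundant half has degree two, and reject the move if there is none.
\item[Remove.] Delete each redundant half in turn, linking its two neighbours.
\end{description}
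The four original cases record which halves are redundant. If neither is, the neighbours that miss $X\cup Y$ may go to either half; otherwise at most one attachment is allowed. A neighbour meeting both $X$ and $Y$ can go to neither half, and this is the test discussed in Section 2.3.

\subsection{Reversibility and ergodicity}

\begin{proposition}
Each move, unless rejected, produces a junction tree of the perturbed graph. It can be undone by a move of the other kind with the same $X$, $Y$ and $S$.
\end{proposition}

The proof is in Appendix 2. Convergence of the sampler now follows as in Green and Thomas (2013, Section 3.4). Let $\widetilde\pi$ be a positive distribution on the junction trees of decomposable graphs on $V$. Propose each kind of move with probability $1/2$, giving positive probability to all the choices above, or to all those in which $X$ and $Y$ are singletons. By Proposition 3, the proposal probability $q(J,J')$ is positive exactly when $q(J',J)$ is. Accepting with probability
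$$
\min\left\{1,\frac{\widetilde\pi(J')q(J',J)}{\widetilde\pi(J)q(J,J')}\right\}
$$
gives detailed balance (Hastings 1970).

Any tree with a link admits a connect move, which adds edges to the graph. Every state therefore communicates with the one-node tree, where connect proposals are rejected. The chain is thus finite, irreducible and aperiodic, and converges to $\widetilde\pi$. To sample from a positive distribution $\pi$ on decomposable graphs, divide each $\pi(G)$ equally among the junction trees of $G$.

\section{Discussion}

\subsection{Other work on single-edge perturbations}

Culbertson {\it et al}.\ (2017, proof of Theorem 8) justify deleting one edge by examining a hypothetical hole, and Thomas (2023, Theorems 5 and 8) does so for both deletion and insertion. Appendix 1 follows the same plan. What it adds is the use of crossings, which lets $X$ and $Y$ be treated as easily as single vertices.

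The choice of definition matters. Thomas's condition for insertion is that the common neighbours separate $x$ from $y$, but it is not enough for $W$ to separate $X$ from $Y$. Let $G^-$ have cliques $\{1,2\}$, $\{2,3,5\}$ and $\{3,4,5\}$, with $X=\{1\}$ and $Y=\{4,5\}$. Then $W=\{2\}$ separates $X$ from $Y$, yet $(1,2,3,4)$ is a hole of $G^+$.

\subsection{Other work on multiple-edge perturbations}

Elmasri (2022, Theorems 4.2 and 4.3) has already stated necessary and sufficient conditions for connecting and disconnecting complete sets. They ask for an ordered partition of one set, matched to a path of cliques in some junction tree. The criteria here refer only to the graph, and involve no choice of tree or partition. Elmasri also works with trees that have non-maximal nodes and reduces them to junction trees. The intermediate trees of Section 3 are an instance of that standard device.

\section*{Appendices}

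\subsection*{Appendix 1: Proofs of the criteria for decomposability}

A crossing contains only one vertex of $X$ and one of $Y$, so with the edge between its ends it forms a chordless cycle of $G^+$. Hence
\begin{equation}\label{eq:key}
\text{if $G^+$ is decomposable, every crossing has length two.}
\end{equation}

\begin{proof}[Proof of Proposition 1]
Necessity is (\ref{eq:key}). For sufficiency, suppose that $G^+$ has a hole. As $G^-$ has none, the hole uses an edge $(x,y)$ with $x\in X$ and $y\in Y$. It has no third vertex in $X\cup Y$, since that would make a triangle. Deleting $(x,y)$ therefore leaves a crossing of length at least three.

Now let $X$ and $Y$ lie in adjacent cliques $C_X$ and $C_Y$. By (S), any crossing has a vertex in $C_X\cap C_Y$. This vertex shares a clique with each end, so the crossing, being chordless, has length two.
\end{proof}

\begin{proof}[Proof of Proposition 2]
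Suppose that $G^-$ has a hole. In $G^+$ it has a chord $(x,y)$, with $x\in X$ and $y\in Y$. On each of the two arcs of the hole between $x$ and $y$, take a shortest subpath from $X$ to $Y$. These subpaths are crossings, so by (\ref{eq:key}) each has a middle vertex in $W$. The two middle vertices are interior to different arcs, and so are distinct and non-adjacent. Thus $W$ is not complete.

Conversely, let $u$ and $v$ be distinct non-adjacent vertices of $W$. Since $X$ and $Y$ are complete, we can take a shortest path from $u$ to $v$ with interior in $X$, and a shortest one with interior in $Y$. Together they form a hole of $G^-$.

Finally, each vertex of $W$ forms a triangle in $G^+$ with a vertex of $X$ and a vertex of $Y$, so it lies in a clique meeting both sets. Under (i) this gives $W\subseteq S$. Under (ii) it gives $W\subseteq S\cup D=D$, where $D$ is the other clique meeting $X$. Either way $W$ is complete.
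\end{proof}

\subsection*{Appendix 2: Proof of validity of the junction tree moves}

\begin{proof}[Proof of Proposition 3]
\emph{The junction property.} Each step keeps the nodes containing a given vertex connected. An inserted half lies within one end of the link it subdivides, and contains the intersection of the two ends. A split attaches each neighbour to a half containing everything it shared with $XYS$, and links the halves. Merging adjacent nodes, or bypassing a node of degree two, disconnects nothing.

\emph{The nodes are the cliques.} In either move, $XYS$ is complete in $G^+$ and contains every complete set of $G^+$ that meets both $X$ and $Y$. For the connect move this holds because (S) gives $W\subseteq S$. For the disconnect move it holds because no neighbour of $XYS$, and hence no other clique, meets both sets.

Among sets not contained in $XYS$, the two graphs therefore have the same complete sets, and so the same cliques. Neither move alters these nodes. Among subsets of $XYS$, the only clique of $G^+$ is $XYS$, and the cliques of $G^-$ are those halves that lie in none of the common cliques. In the connect move these are the halves equal to $C_X$ or $C_Y$, which are exactly the old nodes absorbed into $XYS$. In the disconnect move they are the non-redundant halves, by the junction property of the split tree, and these are exactly the halves retained.

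\emph{Reversal.} Let $T$ be the tree between the two steps of a connect move. By the junction property of $T$, any node attached to a half, apart from the other half, meets $XYS$ only within that half. The redundant halves are precisely the inserted ones, and they have degree two. So $T$ is an allowed split of the final tree, and removal restores the initial tree.

Now let $T$ be the tree between the two steps of a disconnect move. Let $C_X$ be $XS$ if that half is retained, and otherwise the neighbour containing it. In the latter case $C_X\ne XS$, because $C_X$ is a clique of $G^+$. Define $C_Y$ likewise. These two nodes are adjacent in the final tree, and the junction property of $T$ gives $C_X\cap C_Y=XS\cap YS=S$. Insertion on their link therefore rebuilds $T$, and merging restores the initial tree.
\end{proof}

\end{document}
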